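# At Initialization, the Jacobian Spectrum of Wide and Deep Residual Networks with Shared Weights Lies Between Two Universal Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarnowski et al. found that the Jacobian spectrum of a fully connected residual network follows a universal law with one parameter. We determine what replaces this law when weights are shared across positions, as in convolutional blocks, multi-head attention and batch normalization. We assume Gaussian initialization, branches scaled by the inverse square root of the depth and made of many units of fixed size, and a fixed number of positions. When width and depth diverge, at any relative rate, the singular value distribution converges, and its Green's function is given by a finite system of matrix differential equations. The limit is in general not universal, but we prove that it lies between two universal laws with explicit parameters. For reciprocal architectures, which include the standard two-layer convolutional block, the universal law is the unique minimizer of the variance of the log singular values at a given effective cumulant. We characterize when this minimum is attained. For pre-normalized Transformers with fixed head dimension at least 64, we obtain bounds on the limiting spectrum that do not depend on the context length.

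## I. Introduction

A network is dynamically isometric when the singular values of its input-output Jacobian are close to one. This property is associated with fast training at large depth [2, 3]. Tarnowski, Warchoł, Jastrzębski, Tabor and Nowak [1] computed the singular spectrum of deep, fully connected residual networks. They found a single family of laws $\rho_c$, in which the activation function affects only the *effective cumulant* $c$. They argued that the same equation holds with batch normalization, and left more general residual networks open.

Most residual networks in use apply the same weights at many positions: pixels, tokens, or members of a mini-batch. Their Jacobians are block matrices with correlated blocks. The scalar $S$-transform used in [1] does not apply to products of such matrices, so a different method is needed to find their spectrum.

### A. Related work

The spectral approach to initialization is due to Pennington et al. [3] and was carried over to residual networks in [1, 4]. The law $\rho_c$ is the free log-normal distribution [5, 6]. Li et al. [7] recently derived it rigorously for linear Gaussian products in a sequential limit. Asymptotic freeness in nonlinear networks has been proved at fixed depth [8, 9].

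For networks with shared weights, Xiao et al. [10] argued that a convolutional network at a spatially homogeneous fixed point has the spectrum of a fully connected one. The analyses of batch normalization [11] and of Transformers [12] concern covariances and gradient norms. Sengupta et al. [13] give free probability predictions for skip connections with several streams. To our knowledge, the deep limit of the whole spectrum has not been determined for the architectures treated here, and the extremal properties of $\rho_c$ are new.

Several of our tools have earlier sources.

- The use of a completely positive map to describe correlated blocks comes from operator-valued free probability [14].
- Driver, Hall and Kemp [15] used a Hamilton–Jacobi equation for a log-determinant to study the matrix diffusion of [16].
- The signal propagation limit is of the kind proved in [17].
- Our upper bound uses subharmonicity, in the spirit of Herman [18].
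- Our lower bound is inspired by matrix balancing [19] and by Gurvits's capacity [20].

### B. Our results

All results are for the model of Sec. II. Its weights are Gaussian, its branches consist of many units of fixed size followed by a linear layer, and the input has a nondegenerate Gram matrix. The number of positions is fixed while the width $N$ and the depth $L$ diverge. The results describe the limiting distribution, so they do not exclude a vanishing fraction of outlying singular values.

1. **The limit (Theorem 1).** The spectrum converges with no relation imposed between $N$ and $L$. The architecture enters only through a path of completely positive maps, and an explicit boundary value problem gives the Green's function.
2. **Two universal bounds (Theorems 2 and 3).** There are explicit numbers $c_-\le c\le c_+$ such that the spectrum is at most as spread as $\rho_{c_+}$, in the convex order of the log singular values. It is at least as spread as $\rho_{c_-}$, in the order of logarithmic potentials.
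3. **The extent of universality (Theorem 4).** All sub-networks obey the law of [1] exactly when a balance condition holds. Under a weaker reciprocity condition, the spectrum satisfies an exact sum rule, and $\rho_c$ is the unique law of least log-variance at the given $c$.
4. **Three architectures (Corollaries 1–3).** Convolutional ReLU networks are universal with periodic padding and never with zero padding. Pre-normalized Transformers with head dimension at least 64 obey bounds independent of the context length. The Jacobian of a whole batch in a batch-normalized ReLU network is not universal, except possibly at isolated values of the gain.

### C. Structure of the paper

Sec. II defines the model, and Sec. III contains the general theory. Sec. IV applies it to convolutions and attention, and Sec. V to batch normalization. Sec. VI concludes. The appendices contain a moment calculation, the analysis of signal propagation, and an estimate for attention.

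## II. The model

The state of the network is a matrix $X\in\mathbb R^{T\times N}$, with $T$ positions and $N$ channels. Its Gram matrix is $Q=XX^{\top}/N$. The layers are

$$
X^l=X^{l-1}+\frac1{\sqrt L}\sum_{\nu=1}^{M}\psi\big(\Lambda X^{l-1}W^l_\nu,\ \xi^l_\nu\big)\,V^l_\nu ,\qquad l=1,\dots,L. \tag{1}
$$

The ingredients are as follows.

- The weights $W_\nu^l\in\mathbb R^{N\times d}$ and $V_\nu^l\in\mathbb R^{e\times N}$ have centered Gaussian entries of variances $1/N$ and $1/M$. The standard Gaussian vectors $\xi_\nu^l$, of fixed dimension, supply biases. All these variables are independent.
- The *unit* $\psi(\cdot,\xi):\mathbb R^{T\times d}\to\mathbb R^{T\times e}$ is locally Lipschitz. The unit and its derivative grow at most polynomially in $(Z,\xi)$. It may be a neuron, a convolutional channel or an attention head.
- Either $\Lambda=1$, or $\Lambda=\operatorname{diag}(Q_{\alpha\alpha}^{-1/2})$ is evaluated at $X^{l-1}$. The second choice is RMS normalization.

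We keep $T,d,e$ fixed and $M/N$ bounded away from $0$ and $\infty$. The input is deterministic, and its Gram matrix tends to a positive definite $Q_0$.

Let $Z$ have independent columns of law $\mathcal N(0,\Lambda Q\Lambda)$. Signal propagation is governed by

$$
\dot Q_t=\Sigma(Q_t),\qquad \Sigma(Q)=\mathbb E\,\psi(Z,\xi)\psi(Z,\xi)^{\top}. \tag{2}
$$

We assume that the solution exists on $[0,1]$. This is automatic with RMS normalization, or when $\psi$ grows at most linearly. Note that $Q_t\ge Q_0$.

### A. The input-output Jacobian and its covariance map

We study $J=\partial X^L/\partial X^0$, acting on $\mathbb R^T\otimes\mathbb R^N$. We write $\operatorname{tr}$ and $\tau$ for the *normalized* traces in dimensions $T$ and $TN$. The block trace $\langle B\rangle$ is the $T\times T$ matrix of normalized traces of the $N\times N$ blocks of $B$. A $T\times T$ matrix $b$ is identified with $b\otimes1$, and a scalar with a multiple of the identity.

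Define the *Kraus operators* and the *covariance map* by

$$
K^{ji}=\Big(\frac{\partial\psi_{\alpha j}}{\partial Z_{\beta i}}\Big)_{\alpha\beta}\Lambda,\qquad
\eta_Q(b)=\sum_{i,j}\mathbb E\,K^{ji}\,b\,(K^{ji})^{\top},\qquad \eta_t=\eta_{Q_t}. \tag{3}
$$

Both $\Sigma$ and $\eta$ are real analytic in $Q>0$, being Gaussian integrals of functions of polynomial growth. Several kinds of block may alternate periodically in (1). In that case $\Sigma$ and $\eta$ denote averages over one period.

Let $\eta_t^*$ be the adjoint of $\eta_t$ with respect to the trace, and put

$$
r_t=\eta_t(1),\qquad s_t=\eta_t^*(1),\qquad \gamma_t=\max(\|r_t\|,\|s_t\|).
$$

Note that $\operatorname{tr}r_t=\operatorname{tr}s_t$. We use three parameters, with $c_-\le c\le c_+$:

$$
c_-=\int_0^1\inf_{b>0}\operatorname{tr}\big[b^{-1}\eta_t(b)\big]dt,\qquad
c=\int_0^1\operatorname{tr}r_t\,dt,\qquad
c_+=\int_0^1\gamma_t\,dt. \tag{4}
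$$

For $T=1$, $\Lambda=1$ and $\psi=\phi(\sigma_WZ+\sigma_b\xi)$, all three equal the depth average of $\sigma_W^2\mathbb E\phi'^2$. This is the effective cumulant of [1].

We call the network **reciprocal** if $r_t=s_t$ for all $t$. We call it **balanced** if, in addition, these matrices are scalar.

## III. Spectral properties of the Jacobian

### A. Spectral analysis

**Theorem 1.** *In the model of Sec. II, let $N,L\to\infty$ at arbitrary relative rates. The empirical eigenvalue distribution of $JJ^\top$ converges weakly, in probability, to a law $\mu$ that depends only on $(\eta_t)$. For every $z>0$, the problem*

$$
\begin{aligned}
\dot b&=b\,\eta_t^*(g)\,b-\eta_t(b-bgb), & b_1&=z,\\
\dot g&=\eta_t^*(g)-gb\,\eta_t^*(g)-\eta_t^*(g)\,bg,\qquad & g_0&=(1+b_0)^{-1}
\end{aligned} \tag{5}
$$

*has exactly one solution in Hermitian $T\times T$ matrices with $b_t>0$ on $[0,1]$. Moreover,*

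$$
\int\frac{d\mu(\lambda)}{z+\lambda}=\operatorname{tr}g_1,\qquad \int\log\lambda\,d\mu(\lambda)=0 .
$$

To prove this, we follow $\tau\log(b+JJ^\top)$ through the layers, with a *matrix* $b>0$ as the spectral parameter. Its limit will solve

$$
\partial_tS=H_t(b,\nabla S),\qquad H_t(b,g)=\operatorname{tr}\big[g\,\eta_t(b-bgb)\big],\qquad S(0,b)=\operatorname{tr}\log(1+b). \tag{6}
$$

Gradients are taken on Hermitian matrices with the inner product $\operatorname{tr}(xy)$. A solution is *admissible* if it and all its $b$-derivatives are jointly continuous and $0\le\nabla S\le b^{-1}$. In the rest of Sec. III, $(\eta_t)$ may be any continuous path of completely positive maps.

**Lemma 1.** *There is at most one admissible solution $S$. If it exists, then (5) has exactly one solution with $b_t>0$, and $g_t=\nabla S(t,b_t)$. Furthermore,*

$$
\log(1+z)\le S(t,z)\le\min\big\{\log(1+e^{c_+}z),\ \log(z+e^{c_+})\big\}. \tag{7}
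$$

*Proof.* Let $g(t,b)$ be continuous and locally Lipschitz in $b$, with $0\le g\le b^{-1}$. For $\theta_1,\theta_2\in\{0,1\}$, consider

$$
\dot b=\theta_1\,b\,\eta_t^*(g)\,b-\theta_2\,\eta_t(b-bgb). \tag{8}
$$

Since $0\le b-bgb\le b$, we have

$$
-\dot b\le\gamma_t\|b\|,\qquad -\tfrac{d}{dt}b^{-1}\le\gamma_t\|b^{-1}\| .
$$

So every solution extends backwards to time $0$, and on the way $\|b\|$ and $\|b^{-1}\|$ grow by a factor of at most $e^{c_+}$.

For $\theta_1=\theta_2=1$, the right side of (8) is $-\nabla_gH_t$. Let $S,S'$ be admissible solutions. As $H_t$ is quadratic in $g$,

$$
\partial_t(S-S')=\operatorname{tr}\big[\nabla(S-S')\,\nabla_gH_t(b,\bar g)\big],\qquad \bar g=\tfrac12(\nabla S+\nabla S').
$$

Thus $S-S'$ is constant along (8) with $g=\bar g$. It vanishes at time $0$, so $S=S'$.

Now take $g=\nabla S$ and $\theta_1=\theta_2=1$, and call the resulting curves characteristics. Differentiating (6) in $b$ shows that $g_t=\nabla S(t,b_t)$ satisfies $\dot g=\nabla_bH_t$, which is the second line of (5). Hence the characteristic ending at $b_1=z$ solves (5).

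Conversely, a solution of (5) with $b_t>0$ has $g_0=\nabla S(0,b_0)$. By uniqueness for initial value problems, it is the characteristic starting at $b_0$. Only one characteristic ends at $z$.

Finally, (6) shows that $S$ is constant along (8) when $(\theta_1,\theta_2)=(0,1)$. On that curve $z\le b_0\le e^{c_+}z$. Similarly, $S-\operatorname{tr}\log b$ is constant when $(\theta_1,\theta_2)=(1,0)$, and there $b_0^{-1}\le e^{c_+}/z$. These two facts give (7). ∎

The next statement identifies what is needed from the random matrices. Write $\epsilon=L^{-1/2}$, and let $\mathbb E_l$ denote expectation conditional on the layers before $l$.

**Proposition 1.** *Let $A_1,\dots,A_L$ be adapted complex $TN\times TN$ matrices, and let $\eta^l$ be predictable, uniformly bounded linear maps. Suppose that the following hold as $N,L\to\infty$, with a deterministic $\delta\to0$.*

*(H1) $\|A_l\|\le L^{1/8}$ and $\mathbb E_lA_l=0$.*

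*(H2) For all predictable $B,C$ of norm at most one, each of the quantities*

$$
\mathbb E_l|\tau(BA_l)|^2,\qquad |\mathbb E_l\tau(BA_lCA_l)|,\qquad
\big|\mathbb E_l\tau(BA_lCA_l^*)-\operatorname{tr}\big[\langle B\rangle\eta^l(\langle C\rangle)\big]\big|
$$

*is at most $\delta$.*

*(H3) $L^{-1}\sum_{l\le tL}\eta^l\to\int_0^t\eta_{t'}dt'$ uniformly in $t$, in probability.*

*Put $J_l=(1+\epsilon A_l)\cdots(1+\epsilon A_1)$ and $P_l=J_lJ_l^*$. Then (6) has an admissible solution $S$, and $\tau\log(b+P_{\lfloor tL\rfloor})\to S(t,b)$ locally uniformly, in probability. The eigenvalue distribution of $P_{\lfloor tL\rfloor}$ converges weakly, in probability, to a law $\mu_t$ with*

$$
\int\log(z+\lambda)\,d\mu_t=S(t,z),\qquad \int\log\lambda\,d\mu_t=0 .
$$

*Proof.* Fix $b>0$ and put $S_l(b)=\tau\log(b+P_l)$. Write $A=A_l$, $Y=1+\epsilon A$, $R=(b+P_{l-1})^{-1}$ and $B=1-bR$. We have

$$
S_l(b)=\tau\log(YY^*)+\tau\log\big(P_{l-1}+Y^{-1}b\,(Y^{*})^{-1}\big).
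$$

Since $0\le R\le b^{-1}$, we can expand this with a remainder that is *uniform in $P_{l-1}$*:

$$
S_l-S_{l-1}=2\epsilon\operatorname{Re}\tau(BA)-\epsilon^2\operatorname{Re}\tau(BABA)+\epsilon^2\tau\big(RA(b-bRb)A^*\big)+O(\epsilon^3\|A\|^3).
$$

The remainders sum to $O(L^{-1/8})$. Since $\nabla S_{l-1}=\langle R\rangle$, hypotheses (H1) and (H2) show that the other terms have conditional mean $L^{-1}\big(H^l(b,\nabla S_{l-1})+O(\delta)\big)$. Here $H^l$ is defined as in (6), with $\eta^l$ in place of $\eta_t$. Their fluctuations form a martingale of total variance $O(\delta+L^{-1/2})$. By Doob's inequality,

$$
\max_{k\le L}\Big|S_k(b)-S_0(b)-\frac1L\sum_{l\le k}H^l\big(b,\nabla S_{l-1}(b)\big)\Big|\to0\quad\text{in probability.} \tag{9}
$$

From any subsequence, extract one along which (H3) and (9) hold almost surely for a countable dense set of $b$. The $b$-derivatives of $S_l$ of every positive order are bounded on compact sets, uniformly in $P_l$. By (9), the functions $S_{\lfloor tL\rfloor}(b)$ are also asymptotically equicontinuous in $t$. The Arzelà–Ascoli theorem therefore gives limit points, with locally uniform convergence of all $b$-derivatives. By (9) and (H3), each limit point is an admissible solution. Lemma 1 shows that they coincide, which proves convergence.

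Convergence at $b=1$ makes the eigenvalue distributions tight. Their Stieltjes transforms tend to $\partial_zS(t,z)$, so they have a weak limit $\mu_t$. By (7), $S(t,z)-\log z\to0$ as $z\to\infty$. Integrating the Stieltjes transform from infinity gives the first identity. Letting $z\to0$ and using (7) gives the second. ∎

*Proof of Theorem 1.* Appendix B shows that $J$ differs by a matrix of rank $o(N)$, in probability, from a product satisfying (H1)–(H3). Such a change does not affect the limiting singular value distribution. Apply Proposition 1 and Lemma 1. ∎

We will also use a **Gaussian model**. Choose a decomposition $\eta_{l/L}(b)=\sum_{k\le T^2}K_{lk}bK_{lk}^*$ and set

$$
A_l=\sum_kK_{lk}\otimes G_{lk}, \tag{10}
$$

where the $G_{lk}$ are independent complex Ginibre matrices with entries of variance $1/N$. Then

$$
\mathbb E A_lCA_l^*=\eta_{l/L}(\langle C\rangle),\qquad \mathbb EA_lCA_l=0,\qquad \mathbb E|\tau(BA_l)|^2=O(N^{-2}).
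$$

All moments of $\|A_l\|$ are bounded. Replacing $A_l$ by zero when $\|A_l\|>L^{1/8}$ therefore changes nothing with probability tending to one, and yields (H1)–(H3). So $S$ and $\mu=\mu_1$ are defined for every path $(\eta_t)$.

### B. The universal law

In a balanced network, (5) has scalar solutions. The product $p=b_tg_t$ is constant, and $\dot b=(2p-1)r_tb$. Therefore

$$
z=\frac p{1-p}\,e^{c(2p-1)},\qquad p=\int\frac z{z+\lambda}\,d\mu(\lambda)\in(0,1). \tag{11}
$$

This is the Green's function equation of [1] with unit skip weight, evaluated at $-z$. We denote its solution by $\rho_c$. The support of $\rho_c$ is known [6, 1] to be $[z_-(c),z_+(c)]$, where

$$
z_\pm(c)=\big(1+c\pm\sqrt{c(2+c)}\big)e^{\pm\sqrt{c(2+c)}} .
$$

Write $\Phi_\mu(z)=\int\log(z+\lambda)d\mu$ and $\mathcal H(p)=-p\log p-(1-p)\log(1-p)$. Then

$$
\Phi_{\rho_c}(z)=\max_{0<p<1}\big[p\log z+\mathcal H(p)+c\,p(1-p)\big]. \tag{12}
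$$

Indeed, the maximizer is the $p$ of (11). Both sides thus have derivative $p/z$, and both equal $\log z+o(1)$ at infinity.

We measure the distance from isometry by

$$
\mathcal V(\mu)=\int\log^2\!\lambda\,d\mu=2\int_0^\infty\big[\Phi_\mu(z)-\log(1+z)\big]\frac{dz}z . \tag{13}
$$

To check the second equality, note that the nonnegative function $\log\frac{z+e^x}{z+1}-\frac{x}{z+1}$ has integral $x^2/2$ against $dz/z$, and use $\int\log\lambda\,d\mu=0$.

By (11) and (12), $\partial_c\Phi_{\rho_c}=p(1-p)$ and $d\log z=\big(\frac1{p(1-p)}+2c\big)dp$. It follows that

$$
\mathcal V(\rho_c)=2c+c^2/3 .
$$

### C. The universal law as an upper bound

**Theorem 2.** *For every convex $f:\mathbb R\to\mathbb R$,*

$$
\int f(\log\lambda)\,d\mu\le\int f(\log\lambda)\,d\rho_{c_+}.
$$

*In particular, $\mu$ is supported in $[z_-(c_+),z_+(c_+)]$ and $\mathcal V(\mu)\le2c_++c_+^2/3$.*

*Proof.* We add an independent branch that balances the network, and show that this can only widen the spectrum. Put

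$$
\eta_t'(b)=\frac{\operatorname{tr}[(\gamma_t-s_t)b]}{\operatorname{tr}(\gamma_t-s_t)}\,(\gamma_t-r_t),
$$

with $\eta'_t=0$ when the denominator vanishes. This map is completely positive. It is continuous in $t$, because $\|\gamma_t-r_t\|\le T\operatorname{tr}(\gamma_t-s_t)$. Both $\eta_t+\eta_t'$ and its adjoint send $1$ to $\gamma_t$, so the law associated with $\eta+\eta'$ is $\rho_{c_+}$.

Take independent Gaussian models $A_l,A_l'$ for $\eta,\eta'$, and define

$$
J(\zeta)=(1+\epsilon A_L+\zeta\epsilon A_L')\cdots(1+\epsilon A_1+\zeta\epsilon A_1'),\qquad\zeta\in\mathbb C .
$$

For $x\in\mathbb R$, let

$$
U(\zeta)=\tau\big(\log J(\zeta)J(\zeta)^*-x\big)_+=\frac1{TN}\max_{0\le k\le TN}\Big[2\log\big\|\textstyle\bigwedge^kJ(\zeta)\big\|-kx\Big].
$$

Each exterior power is holomorphic in $\zeta$, so $U$ is subharmonic. Also, $J(e^{i\theta})$ has the same law as $J(1)$. The sub-mean value inequality gives $\mathbb EU(0)\le\mathbb EU(1)$.

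The expectation $\mathbb E\tau(J(1)J(1)^*)=\prod_l(1+\gamma_{l/L}/L)$ is bounded. This provides uniform integrability on the right, and Fatou's lemma applies on the left. In the limit,

$$
\int(\log\lambda-x)_+\,d\mu\le\int(\log\lambda-x)_+\,d\rho_{c_+}\qquad\text{for all }x .
$$

Under both laws $\log\lambda$ has mean zero, so these inequalities are equivalent to the convex order. ∎

### D. The universal law as a lower bound

**Theorem 3.** *For every $z>0$,*

$$
\int\log(z+\lambda)\,d\mu\ge\int\log(z+\lambda)\,d\rho_{c_-}.
$$

*In particular, $\mathcal V(\mu)\ge2c_-+c_-^2/3$ and $\int\lambda^{\pm1}d\mu\ge e^{c_-}$.*

*Proof.* Fix $p\in(0,1)$. We minimize

$$
b\longmapsto S(t,b)-p\operatorname{tr}\log b \tag{14}
$$

over $b>0$. At the minimizer, the matrix equation (6) takes the same form as the scalar one.

We first show that the minimizer is well behaved. By Theorem 2 applied on $[0,t]$, all the laws $\mu_t$ are supported inside a common interval $(\omega,1/\omega)$. Take a sequence of matrices $P$ realizing $S(t,\cdot)$ in Proposition 1, and clip their eigenvalues to $[\omega,1/\omega]$.

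This is a change of rank $o(N)$, so the limit of $\langle(b+P)^{-1}\rangle$ is unchanged. The limit of $\tau\log(1+P)$ is still $\Phi_{\mu_t}(1)=S(t,1)$. Hence $S(t,\cdot)$ is a limit, together with its derivatives, of functions $\tau\log(b+P)$ with $\omega\le P\le1/\omega$.

It follows that $S(t,b)\ge\operatorname{tr}\log(b+\omega)$. So (14) tends to infinity when an eigenvalue of $b$ tends to $0$ or $\infty$. Next, along a geodesic $b^{1/2}e^{\theta x}b^{1/2}$ of the positive cone,

$$
\frac{d^2}{d\theta^2}\Big|_{\theta=0}\tau\log\big(b^{1/2}e^{\theta x}b^{1/2}+P\big)=\tau\big(\pi x(1-\pi)x\big),\qquad \pi=(1+b^{-1/2}Pb^{-1/2})^{-1}.
$$

This is at least a positive multiple of $\operatorname{tr}x^2$, with a constant depending only on $b$ and $\omega$. The function $\operatorname{tr}\log b$ is affine on geodesics. So (14) has a unique minimizer $a_t$, and the Hessian there is invertible. By the implicit function theorem, $a_t$ is continuously differentiable in $t$.

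At the minimizer, $\nabla S(t,a_t)=p\,a_t^{-1}$. By (6), the minimum value therefore has time derivative

$$
H_t(a_t,pa_t^{-1})=p(1-p)\operatorname{tr}[a_t^{-1}\eta_t(a_t)].
$$

At time $0$ we have $a_0=p/(1-p)$, and the minimum is $\mathcal H(p)$. Thus, for every $z>0$,

$$
\Phi_\mu(z)-p\log z\ \ge\ S(1,a_1)-p\operatorname{tr}\log a_1=\mathcal H(p)+p(1-p)\int_0^1\operatorname{tr}\big[a_t^{-1}\eta_t(a_t)\big]dt. \tag{15}
$$

The integral is at least $c_-$. Maximizing over $p$ and using (12) proves the main inequality.

The bound on $\mathcal V$ follows from (13). The two moment bounds follow by expanding at $z=\infty$ and $z=0$, since (11) gives $\int\lambda^{\pm1}d\rho_c=e^c$. ∎

Both theorems are equalities for balanced networks. Together they show that the ratio of the largest to the smallest singular value in the limiting support lies between $e^{c_-}$ and $z_+(c_+)$.

### E. When the spectrum is universal

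Define $u_t$ and $v_t$ by $\dot u=\eta_t(u)$, $u_0=1$ and $\dot v=-\eta_t^*(v)$, $v_1=1$. Appendix A derives the first two moments of $\mu$:

$$
m_1=\operatorname{tr}u_1,\qquad m_2=\operatorname{tr}v_0^2+2\int_0^1\operatorname{tr}(v_tu_tv_t\dot u_t)\,dt. \tag{16}
$$

For $\rho_c$ these equal $e^c$ and $e^{2c}(1+2c)$.

**Theorem 4.** *(a) The network is balanced if and only if, for every interval $I\subset[0,1]$, the sub-network over $I$ has the universal law with parameter $\int_I\operatorname{tr}r_t\,dt$.*

*(b) Suppose that the network is reciprocal. Then $c_-=c$, so $\mathcal V(\mu)\ge\mathcal V(\rho_c)$, and the following sum rule holds:*

$$
\int\log\frac{\lambda^{1/2}+\lambda^{-1/2}}2\,d\mu=\frac c4 . \tag{17}
$$

*Moreover, with $C_t=\int_0^tr_{t'}dt'$, the following are equivalent:*

1. *$\mu=\rho_{c'}$ for some $c'$;*
2. *$\mathcal V(\mu)=\mathcal V(\rho_c)$;*
3. *$C_1$ is scalar, and for every $t$ the matrix $C_t$ commutes almost surely with the Kraus operators of $\eta_t$.*

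Informally, condition 3 says that positions which exchange information must have accumulated the same cumulant, and that all positions must end with the same total.

*Proof.* (a) Sec. III B shows that balance is sufficient. For necessity, let $I$ have length $\theta$ and shrink to a point $t$. Put $c_I=\int_I\operatorname{tr}r$, $r=r_t$, $s=s_t$ and $\kappa=\operatorname{tr}r$. Expanding (16) gives

$$
\begin{aligned}
m_1&=1+c_I+\tfrac12\theta^2\operatorname{tr}(rs)+o(\theta^2),\\
m_2&=1+4c_I+\theta^2\operatorname{tr}(4rs+r^2+s^2)+o(\theta^2).
\end{aligned} \tag{18}
$$

Agreement with $\rho_{c_I}$ forces $\operatorname{tr}(rs)=\kappa^2$ and $\operatorname{tr}(r^2+s^2)=2\kappa^2$. Hence $\operatorname{tr}(r-\kappa)^2+\operatorname{tr}(s-\kappa)^2=0$.

(b) Write $b=e^x$ and work in an eigenbasis of $x$. Let $w_{\alpha\beta}$ be the sum of $\mathbb E|K_{\alpha\beta}|^2$ over the Kraus operators. Then

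$$
\operatorname{tr}[b^{-1}\eta_t(b)]=\frac1T\sum_{\alpha,\beta}w_{\alpha\beta}e^{x_\beta-x_\alpha}\ge\operatorname{tr}r_t+\operatorname{tr}[x(s_t-r_t)]=\operatorname{tr}r_t. \tag{19}
$$

Equality holds exactly when $b$ commutes with the Kraus operators. In particular, $c_-=c$.

By reciprocity, the constant pair $b=1$, $g=1/2$ solves (5) with $z=1$. Therefore $\nabla S(t,1)=1/2$ and $\partial_tS(t,1)=\frac14\operatorname{tr}r_t$. So $\Phi_\mu(1)=\log2+c/4$, which is (17).

*1 implies 2.* Applying (17) to both $\mu$ and $\rho_{c'}$ gives $c'=c$.

*2 implies 3.* By Theorem 3 and (13), $\Phi_\mu=\Phi_{\rho_c}$. Fix $p\ne1/2$ and take $z$ from (11). The left side of (15) is then $\mathcal H(p)+cp(1-p)$. By (19), there is equality throughout. Thus $a_1=z$, and each $a_t$ commutes with the Kraus operators of $\eta_t$, and hence with $r_t$.

On the characteristic through $(t,a_t)$, equation (5) at that instant gives

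$$
\dot b=(2p-1)\,r_ta_t,\qquad \dot g=(1-2p)\,p\,r_ta_t^{-1}=\tfrac d{dt}(pb^{-1}).
$$

So $\nabla S-pb^{-1}$ has zero derivative there along the characteristic. It also vanishes identically along $a_t$. Since the Hessian of (14) is invertible, the two curves have the same velocity, that is, $\dot a_t=(2p-1)r_ta_t$.

This velocity commutes with $a_t$, so $\frac d{dt}\log a_t=(2p-1)r_t$. Hence

$$
a_t=\frac p{1-p}\,e^{(2p-1)C_t}. \tag{20}
$$

Condition 3 follows.

*3 implies 1.* For any $p\in(0,1)$, define $b_t$ by the right side of (20) and put $g_t=pb_t^{-1}$. This pair solves (5) and yields (11). ∎

Without reciprocity, $c_-$ cannot be replaced by $c$ in Theorem 3. For $T=2$ and the single Kraus operator $\sqrt{2c}\,e_1e_2^\top$, formula (16) gives $m_1=1+c<e^c$.

## IV. Convolutional networks and Transformers

### A. Convolutional blocks

Let the positions form a rectangular grid with both sides at least $3$. For $i\in\{-1,0,1\}^2$, let $U_i$ be the shift by $i$, with periodic or zero padding. The block with two $3\times3$ convolutions corresponds to $\Lambda=1$, $d=e=9$ and

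$$
h=\frac{\sigma_W}3\sum_iU_iZ_{\cdot i}+\sigma_b\xi\mathbf 1,\qquad \psi_{\cdot j}=\frac13U_j\phi(h).
$$

Let $\mathcal W(\alpha)$ be the set of pixels in the window around $\alpha$.

**Corollary 1.** *Let $\phi$ be Lipschitz and nonconstant, and let $\sigma_W>0$. The network is reciprocal, and $c_+\le\sigma_W^2\operatorname{Lip}(\phi)^2$ for every image size. Its spectrum belongs to the universal family if and only if*

$$
r_t(\alpha)=\frac{\sigma_W^2}{81}\sum_{\beta\in\mathcal W(\alpha)}|\mathcal W(\beta)|\;\mathbb E\,\phi'(h_\beta)^2 \tag{21}
$$

*is independent of $\alpha$ at every depth $t$. Otherwise $\mathcal V(\mu)>2c+c^2/3$.*

*Proof.* The Kraus operators are $K^{ji}=\frac{\sigma_W}9U_j\operatorname{diag}(\phi'(h))U_i$. Since $U_i^\top=U_{-i}$, this family is closed under transposition, so $\eta_t=\eta_t^*$. The matrix $r_t$ is diagonal with entries (21), which gives the bound on $c_+$.

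Each $h_\alpha$ is a nondegenerate Gaussian, so $\phi'(h_\alpha)\neq0$ with positive probability. The diagonal matrix $C_t$ therefore commutes with all $K^{0i}$ only if it takes equal values at neighboring pixels. Thus condition 3 of Theorem 4 says exactly that every $C_t$ is scalar. ∎

For ReLU and leaky ReLU, $\mathbb E\phi'(h_\beta)^2$ is a constant. With periodic padding, the law is then universal for every input with $Q_0>0$. With zero padding it is never universal, because (21) is smaller at a corner than at its diagonal neighbor. For tanh, universality fails even with periodic padding whenever the image makes (21) nonuniform at $t=0$.

### B. Transformers

Use RMS normalization, and alternate two kinds of block with a common gain $\sigma>0$. The first has the unit $\psi=\sigma\phi(Z)$, with $d=e=1$. The unit of the second is an attention head of dimension $D$. Here $Z=(\mathsf q,\mathsf k,\mathsf v)$ consists of three $T\times D$ matrices, and

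$$
\psi=\frac{\sigma}{\sqrt D}\,\mathsf a\mathsf v,\qquad
\mathsf a_{\alpha\beta}=\frac{e^{\mathsf q_\alpha\cdot\mathsf k_\beta/\sqrt D}\,\mathbf 1\{\beta\le n_\alpha\}}{\sum_{\beta'\le n_\alpha}e^{\mathsf q_\alpha\cdot\mathsf k_{\beta'}/\sqrt D}} .
$$

We take $n_\alpha=\alpha$ for causal attention and $n_\alpha=T$ for bidirectional attention. The number of heads grows with the width.

**Corollary 2.** *Let $\phi$ be Lipschitz and nonconstant, fix $D\ge64$, and let $Q_0>0$ have unit diagonal. There is a constant $C$, depending only on $\phi$, such that*

$$
C^{-1}\log(1+\sigma^2)\le c_-\le c_+\le C\log(1+\sigma^2).
$$

So the limiting support shrinks to $\{1\}$ as $\sigma\to0$, uniformly in the input and in the context length $T$. For large $\sigma$, its condition number lies between two positive powers of $\sigma$.

*Proof.* Given $\mathsf q$ and $\mathsf k$, each entry of $\mathsf a\mathsf v$ is a convex combination of standard Gaussians, and has variance at most one. Put $m=\mathbb E\phi(Z_1)^2>0$. By (2),

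$$
1+\tfrac12m\sigma^2t\le(Q_t)_{\alpha\alpha}\le1+\tfrac12(m+1)\sigma^2t .
$$

The first block has diagonal Kraus operators, with $r=s=\sigma^2\,\mathbb E\phi'(Z_1)^2\,\Lambda^2$. Appendix C shows that the attention block has $\|r\|,\|s\|\le C\sigma^2\|\Lambda\|^2$. Hence $\gamma_t\le C\sigma^2/(1+\sigma^2t)$.

The attention block contributes a nonnegative amount to $\operatorname{tr}[b^{-1}\eta_t(b)]$. Applying (19) to the first block bounds this trace below by $C^{-1}\sigma^2/(1+\sigma^2t)$. Integrating both bounds over $t$ completes the proof. ∎

## V. Comment on batch normalization

In [1], the batch mean and variance are held constant when the Jacobian is computed. The Kraus operators are then diagonal, and (5) splits into one scalar problem for each example. This agrees with the conclusion of [1]. During training, however, gradients also pass through the batch statistics, and the relevant Jacobian is that of the whole batch.

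Let $T$ be the batch size, $\Lambda=1$ and $d=e=1$. Let $\Pi_0$ be the projection onto vectors with zero sum, and fix $\epsilon_0>0$. Batch normalization of the pre-activations corresponds to

$$
\psi(Z)=\sigma\phi(\hat Z),\qquad \hat Z=\Pi_0Z/\varsigma,\qquad \varsigma^2=|\Pi_0Z|^2/T+\epsilon_0 .
$$

**Corollary 3.** *Let $\phi$ be ReLU, $T\ge3$ and $Q_0>0$. Every bounded interval contains only finitely many gains $\sigma>0$ for which $\mu$ belongs to the family $\{\rho_{c'}\}$. In particular, $\mu$ is outside this family for all sufficiently small $\sigma>0$.*

*Proof.* Using the gain $\sigma$ is equivalent to running (2) and (5) with unit gain up to time $\theta=\sigma^2$. Every $\rho_{c'}$ satisfies $\Delta:=m_2-m_1^2(1+2\log m_1)=0$. By (18),

$$
\Delta(\theta)=\theta^2\operatorname{tr}\big[(r_0+s_0-2\operatorname{tr}r_0)^2\big]+o(\theta^2).
$$

The function $\Delta$ is real analytic on $[0,\infty)$, by (16) and the analyticity of $\Sigma$ and $\eta$. It therefore suffices to show that $r_0+s_0$ is not scalar.

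At unit gain, the Kraus operator is

$$
K=\varsigma^{-1}\operatorname{diag}(\phi'(\hat Z))\,B,\qquad B=\Pi_0-\hat Z\hat Z^\top/T .
$$

Here $0\le B\le\Pi_0$, and $B$ has the eigenvalue $1$ with multiplicity at least $T-2$. Let $\mathbf e=\mathbf 1/\sqrt T$, so that $K\mathbf e=0$. A vector $x$ of zeros and ones has $|\Pi_0x|^2\le T/4$. Hence

$$
\mathbf e^\top(r_0+s_0)\mathbf e=\mathbb E|K^\top\mathbf e|^2\le\tfrac14\mathbb E\varsigma^{-2}.
$$

On the other hand, the symmetry $Z\to-Z$ gives

$$
\operatorname{tr}(r_0+s_0)=\mathbb E\big[\varsigma^{-2}\operatorname{tr}B^2\big]\ge\tfrac{T-2}T\,\mathbb E\varsigma^{-2}.
$$

For $T\ge3$ the second quantity is strictly larger than the first, so the matrix is not scalar. ∎

## VI. Synopsis and discussion

For the networks (1), the limiting Jacobian spectrum depends on the architecture only through the covariance map $\eta_t$, and the system (5) computes it. The law of [1] is the balanced case. Away from that case it still bounds the spectrum on both sides, with parameters $c_-$ and $c_+$. Among reciprocal networks with a given effective cumulant, it is the unique law of least log-variance.

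Tarnowski et al. proposed comparing activation functions at equal $c$, so that the spectrum does not confound the comparison. With shared weights, equal $c$ no longer guarantees equal spectra. By Corollary 1, a periodically padded ReLU network has strictly smaller log-variance than any network of that corollary with the same $c$ and a nonuniform profile (21).

We have not treated individual extreme singular values, trained weights, branches with three or more dense layers, or head dimensions and context lengths that grow with the width. We also do not know whether, for reciprocal networks, the support of $\mu$ must reach at least as far as the edges $z_\pm(c)$.

## Appendices

### Appendix A. Moments of the spectrum

In (5), put $k=b^{-1}$, $y=b-bgb$ and $w=1/z$. Then $g=k-kyk$, and the system becomes

$$
\begin{aligned}
\dot k&=k\,\eta_t(y)\,k-\eta_t^*(k-kyk), & k_1&=w,\\
\dot y&=\eta_t(y)-\eta_t(y)\,ky-yk\,\eta_t(y),\qquad & y_0&=(1+k_0)^{-1}.
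\end{aligned}
$$

The proof of Lemma 1 gives $\|k\|\le e^{c_+}w$ and $0\le y\le b\le e^{c_+}/w$. So $ky$ is bounded, and Gronwall's inequality bounds $y$ uniformly as $w\to0$. Consequently $k=wv+O(w^2)$ and $y=u-w\tilde u+O(w^2)$, where

$$
\dot{\tilde u}=\eta_t(\tilde u)+\dot u\,v\,u+u\,v\,\dot u,\qquad \tilde u_0=v_0 .
$$

Since $\mu$ has compact support,

$$
\operatorname{tr}y_1=\int\frac\lambda{1+w\lambda}\,d\mu=m_1-wm_2+O(w^2).
$$

Thus $m_1=\operatorname{tr}u_1$ and $m_2=\operatorname{tr}(v_1\tilde u_1)$. Integrating $\frac d{dt}\operatorname{tr}(v\tilde u)=2\operatorname{tr}(vuv\dot u)$ gives (16).

### Appendix B. Signal propagation and verification of (H1)–(H3)

Let $Q^l$ be the Gram matrix of $X^l$. Choose a compact neighborhood of $\{Q_t:0\le t\le1\}$ in the positive cone, and stop the network when $Q^l$ leaves it. All constants below are uniform up to that time.

**Signal propagation.** Let $f$ be the sum in (1), and let $X=X^{l-1}$. Then

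$$
Q^l-Q^{l-1}=\epsilon\,\frac{Xf^\top+fX^\top}N+\epsilon^2\,\frac{ff^\top}N .
$$

Given $W^l$, $\xi^l$ and the past, the columns of $f$ are independent centered Gaussians with covariance $M^{-1}\sum_\nu\psi_\nu\psi_\nu^\top$. So the first fraction has conditional mean zero and variance $O(1/N)$. The second has conditional mean $\Sigma(Q^{l-1})$ and bounded variance.

The martingale part of $Q^l$ therefore has total variance $O(1/N+1/L)$. The inequalities of Doob and Gronwall give $\max_l\|Q^l-Q_{l/L}\|\to0$ in probability. For alternating blocks, sum over full periods, during which $Q^l$ changes by $o(1)$.

In particular, stopping occurs with probability tending to zero. Let $\eta^l$ be the covariance map of block $l$ at $Q^{l-1}$, and set it to zero after stopping. Then (H3) holds.

**The layer Jacobian.** Before stopping, the arguments $Z$ of the units have densities, so the units are almost surely differentiable there. Let $w_{\nu i}$ be the columns of $W_\nu$, and $v_{\nu j}^\top$ the rows of $V_\nu$. The layer Jacobian is $1+\epsilon A$, where

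$$
A=\sum_\nu A_\nu,\qquad A_\nu=\sum_{i,j}\big(K_\nu^{ji}\otimes v_{\nu j}w_{\nu i}^\top\big)\Pi_X .
$$

Without normalization, $\Pi_X=1$. With normalization, $\Pi_X$ is the orthogonal projection that removes from each row its component along the corresponding row of $X$.

Given the past, the $A_\nu$ are independent and symmetrically distributed. They have bounded rank, and their norms have bounded moments of all orders.

By the Cauchy–Schwarz inequality, (H2) is stable under changes that tend to zero in the norm $\|E\|_2=(\mathbb E_l\tau(EE^*))^{1/2}$, provided the matrices involved are bounded in this norm. We use this fact twice.

**Decoupling.** Let $\Pi$ be the projection of $\mathbb R^N$ onto the row space of $X$. Put $\tilde w=(1-\Pi)w+\Pi w'$, where $w'$ is an independent copy of $w$. The operators $K_\nu^{ji}$ depend on the weights only through $\Pi w$, so they are independent of $\tilde w$. Define

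$$
A^\circ=\sum_{\nu,i,j}K_\nu^{ji}\otimes v_{\nu j}\tilde w_{\nu i}^\top .
$$

The matrices $A$ and $A^\circ$ agree on the range of $1\otimes(1-\Pi)$. On the complementary subspace, each unit contributes $O(1/N)$ to the expected squared Hilbert–Schmidt norm. This is because $|\Pi w|$ and $|\Pi w'|$ are of order $N^{-1/2}$ in every $L^p$. Different units are orthogonal in $L^2$, so $\|A-A^\circ\|_2^2=O(1/N)$.

Averaging first over $\tilde w$ and then over $v$ and $K$ gives the exact identity

$$
\mathbb E_lA^\circ CA^{\circ*}=\eta^l(\langle C\rangle).
$$

Each unit contributes $O(N^{-2})$ to $\mathbb E_l|\tau(BA^\circ)|^2$, by its bounded rank. The total is $O(1/N)$.

In $\mathbb E_l\tau(BA^\circ CA^\circ)$, only terms with the same $\nu$ in both factors survive. Each is $N^{-1}$ times a bounded number of products of two Kraus entries with

$$
(\tilde w^\top B_{\alpha\beta}v)(\tilde w^\top C_{\alpha'\beta'}v),
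$$

where we omit the indices of $\tilde w$ and $v$. The two bilinear forms are independent of the Kraus entries, and each has second moment at most $1/M$. The total is again $O(1/N)$. Thus (H2) holds for $A^\circ$, and hence for $A$.

**Truncation.** Let $\ell=L^{1/24}$. Let $W$ and $V$ be the full weight matrices of the layer, and let $K_\nu$ be the block matrix $(K_\nu^{ji})_{j,i}$. Define

$$
\tilde A=\mathbf 1\{\|W\|\le\ell,\ \|V\|\le\ell\}\sum_\nu\mathbf 1\{\|K_\nu\|\le\ell\}\,A_\nu ,
$$

and set $\tilde A=0$ after stopping. Then $\|\tilde A\|\le\ell^3=L^{1/8}$, and the symmetry $V\to-V$ gives $\mathbb E_l\tilde A=0$. This is (H1).

All moments of $\|W\|$, $\|V\|$ and $\|K_\nu\|$ are bounded uniformly in $N$. So each discarded event has probability smaller than any fixed power of $1/L$. For the discarded units, use their orthogonality in $L^2$. On the event that $\|W\|$ or $\|V\|$ exceeds $\ell$, bound the norm of the remaining sum by $\ell\|W\|\|V\|$. This gives

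$$
\|A-\tilde A\|_2\to0,\qquad \mathbb E_l\operatorname{rank}(A-\tilde A)=O(NL^{-2}).
$$

The first estimate transfers (H2) to $\tilde A$. The second shows that the two products over all layers differ in rank by $o(N)$ in probability, as required.

### Appendix C. The estimate for attention

Here $C$ denotes absolute constants. Put $\mathsf H_{\alpha\beta}=\mathbf 1\{\beta\le n_\alpha\}/n_\alpha$. In the bidirectional case $\|\mathsf H\|=1$. In the causal case $\|\mathsf H\|\le2$, by Hardy's inequality.

Let $\bar{\mathsf k}_\alpha$ be the mean of the keys visible from position $\alpha$. Jensen's inequality gives

$$
\mathsf a_{\alpha\beta}\le\mathsf H_{\alpha\beta}\exp\big(\mathsf q_\alpha\cdot(\mathsf k_\beta-\bar{\mathsf k}_\alpha)/\sqrt D\big).
$$

The two vectors in the exponent are independent. Each has independent centered Gaussian coordinates, of variance $1$ and at most $4$ respectively. The third moment of the exponential is thus at most $(1-36/D)^{-D/2}$, which is bounded for $D\ge64$. Hence $\|\mathsf a_{\alpha\beta}\|_{L^3}\le C\mathsf H_{\alpha\beta}$.

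With $\mathsf o=\mathsf a\mathsf v$, the derivatives are

$$
\frac{\partial\mathsf o_{\alpha j}}{\partial\mathsf v_{\beta i}}=\delta_{ij}\mathsf a_{\alpha\beta},\qquad
\frac{\partial\mathsf o_{\alpha j}}{\partial\mathsf k_{\beta i}}=\frac{\mathsf a_{\alpha\beta}(\mathsf v_{\beta j}-\mathsf o_{\alpha j})\mathsf q_{\alpha i}}{\sqrt D},\qquad
\frac{\partial\mathsf o_{\alpha j}}{\partial\mathsf q_{\beta i}}=\delta_{\alpha\beta}\sum_{\beta'}\frac{\mathsf a_{\alpha\beta'}(\mathsf v_{\beta'j}-\mathsf o_{\alpha j})\mathsf k_{\beta'i}}{\sqrt D}.
$$

Given $\mathsf q$ and $\mathsf k$, each $\mathsf v_{\beta j}-\mathsf o_{\alpha j}$ is centered with variance at most $4$. By Hölder's inequality, the three derivatives have $L^2$ norms at most

$$
C\delta_{ij}\mathsf H_{\alpha\beta},\qquad CD^{-1/2}\mathsf H_{\alpha\beta},\qquad CD^{-1/2}\delta_{\alpha\beta}.
$$

Suppose that a random matrix $K$ satisfies $\|K_{\alpha\beta}\|_{L^2}\le F_{\alpha\beta}$ for a deterministic matrix $F$. Minkowski's inequality gives $\mathbb E|Kx|^2\le\|F\|^2|x|^2$, and the same bound holds for $K^\top$.

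Apply this to the $D$ nonzero matrices of the first type and to the $D^2$ matrices of each other type. Including the factors $\sigma/\sqrt D$ and $\Lambda$, we obtain

$$
\|r\|,\ \|s\|\le\frac{\sigma^2\|\Lambda\|^2}{D}\Big(CD+2D^2\cdot\frac CD\Big)=3C\sigma^2\|\Lambda\|^2 ,
$$

with a constant that is independent of $T$, $D$ and the input. ∎
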